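\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Simpler Proofs for Collaborative PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative PAC learning, $k$ players with different distributions want one classifier that is accurate for each of them. Nguyen and Zakynthinou showed that, when $k$ is at most of the order of the VC dimension, this costs only $O(\ln k)$ times as many samples as a single task, in both the realizable and the non-realizable setting. The existing proofs let some of the players' accuracy tests fail, and control the damage with martingale inequalities. We give a proof in which, with high probability, no test fails. Each player draws one test set and keeps it. A player reports one bit in each of $O(\ln k)$ rounds, so once all other data are fixed, its test set can meet only $\mathrm{poly}(k)$ classifiers, and a union bound covers them all. The rest of the proof is deterministic. This one observation gives all six upper bounds of Nguyen and Zakynthinou, in a slightly stronger form.
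\end{abstract}

\section{Introduction}

Pooling data from several sources is a theme common to multi-task learning~\cite{Baxter00}, domain adaptation~\cite{MMR08} and distributed learning~\cite{BBFM12}. Collaborative PAC learning, introduced by Blum et al.~\cite{BHPQ17}, asks how many samples pooling can save. In the PAC model~\cite{Valiant84}, a class of VC dimension $d$ can be learned to error $\eps$ with confidence $1-\delta$ from $O(\frac1\eps(d\ln\frac1\eps+\ln\frac1\delta))$ samples. In the collaborative model each of $k$ players has its own distribution, and one classifier must have error at most $\eps$ on all of them. Sampling for every player separately costs a factor of $k$. For $k=\Theta(d)$, Blum et al.\ reduced this overhead to $O(\ln^2k)$ and showed that $\Omega(\ln k)$ is necessary.

Nguyen and Zakynthinou~\cite{NZ18} closed the gap. For the realizable setting they gave two algorithms, which use $O(N_1/\eps)$ and $O(N_2/\eps)$ samples, where
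\[
N_1=\ln (k)\Big(d\ln\frac1\eps+k\ln\frac k\delta\Big),\qquad
N_2=\ln\Big(\frac k\delta\Big)\Big(d\ln\frac1\eps+k+\ln\frac1\delta\Big).
\]
The second bound is the one that attains overhead $O(\ln k)$. They also extended each algorithm to the non-realizable setting in two ways, for six theorems in all. Chen, Zhang and Zhou~\cite{CZZ18} obtained the realizable bounds independently.

All of these algorithms repeatedly train a classifier on a weighted mixture of the distributions, test it on fresh samples from every player, and raise the weights of the players it serves badly. If the tests are large enough that all of them are correct, the analysis is easy but gives only $N_1$. To reach $N_2$, both papers shrink the tests until each errs with constant probability. They must then bound the total weight in conditional expectation, turn this into a tail bound, and show by a second tail bound that no player suffers too many wrong tests. In~\cite{NZ18} this is done three times, once for each kind of guarantee.

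We show that this part of the argument can be dropped. Keep the large tests, but \emph{draw each player's test set only once}. Later classifiers now depend on the set used to test them. They do so, however, only through the $O(\ln k)$ bits that its owner reports, and a set large enough for a union bound over $k$ players is, up to a constant factor, large enough for a union bound over $2^{O(\ln k)}$ bit strings. The easy analysis therefore applies. In Section~\ref{realizable} it gives $O(N/\eps)$ samples, where
\[
N=d\ln\Big(\frac1\eps\Big)\ln (k)+k\ln\frac k\delta\;=\;O(\min\{N_1,N_2\}).
\]
In Section~\ref{nonrealizable} we change the parameters and the rule that produces the bits, and obtain the four non-realizable bounds.

The weighting scheme, the potential argument and the counting of votes that we use are those of~\cite{NZ18,CZZ18}, and go back to boosting~\cite{FS97}. The capped, normalized scores of Section~\ref{nonrealizable} are from~\cite{NZ18}. Justifying the reuse of a test set by counting the possible answers is a known technique in adaptive data analysis, due to Dwork et al.~\cite{DFHPRR15} and Blum and Hardt~\cite{BH15}. What is new, to our knowledge, is its use in collaborative learning, where it has to be applied to one player at a time.

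Later work has concentrated on the agnostic guarantee $\OPT+\eps$, where $\OPT$ is the best worst-case error in the class. Haghtalab et al.~\cite{HJZ22} treat finite classes, and Zhang et al.~\cite{ZZCDL24} and Peng~\cite{Peng24} obtain $\tilde O((d+k)/\eps^2)$ samples for VC classes. The algorithm of~\cite{ZZCDL24} also reuses samples, but for training. Awasthi et al.~\cite{AHZ23} give a short proof of the guarantee $(1+\alpha)\OPT+\eps$ for randomized classifiers, from a regret bound and a martingale bound. All these rates are at least quadratic in $1/\eps$, so they do not imply the $1/\eps$ bounds of~\cite{NZ18}.

\section{Model}

Let $\F$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension $d\ge1$, satisfying the usual measurability conditions. For a distribution $D$ on $\mathcal X\times\{0,1\}$, write $\err_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. For a sample $S$, write $\err_S(f)$ for the fraction of $S$ that $f$ mislabels. The oracle $\mathcal O_\F(S)$ returns a minimizer of $\err_S$ over $\F$. Ties, here and in majority votes, are broken by a fixed rule.

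The players have distributions $D_1,\dots,D_k$, and we count the total number of samples drawn from them. We assume $k\ge2$, since a lone player can be duplicated. Let $\OPT=\inf_{f\in\F}\max_i\err_{D_i}(f)$; the learner does not know this value. The setting is \emph{realizable} if some $f\in\F$ has error zero on every $D_i$. As in~\cite{NZ18}, the output need not belong to $\F$. Logarithms inside $O(\cdot)$, including those in $N$, $N_1$ and $N_2$, are read as being at least $1$.

Fix parameters $0<\eta\le1$ and $0<\eps'\le\eta/4$, and put $\beta=1+\eta$. We call a sample $S$ drawn from $D$ \emph{accurate for $f$} if
\[
\err_S(f)\le\beta\,\err_D(f)+\eps'\qquad\text{and}\qquad \err_D(f)\le\beta\,\err_S(f)+\eps'.
\]
Our proofs use two outside facts, both about a single distribution.

\begin{lemma}[Chernoff and VC bounds]\label{lem:known}
There is an absolute constant $C$ such that the following hold for an i.i.d.\ sample $S$ and any $0<\delta'\le1/2$.
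\begin{enumerate}[label=(\alph*)]
\item If $f$ is fixed and $|S|\ge\frac{C}{\eta\eps'}\ln\frac1{\delta'}$, then $S$ is accurate for $f$ with probability at least $1-\delta'$.
\item If $|S|\ge\frac{C}{\eta\eps'}\big(d\ln\frac1{\eps'}+\ln\frac1{\delta'}\big)$, then with probability at least $1-\delta'$, $S$ is accurate for all $f\in\F$.
\end{enumerate}
\end{lemma}

To match these with their usual forms, write $\hat\mu=\err_S(f)$ and $\mu=\err_D(f)$. Part (a) is the Chernoff bound $\Pr[|\hat\mu-\mu|\ge\lambda]\le2\exp(-|S|\lambda^2/(2\mu+\lambda))$ at $\lambda=(\eta\mu+\eps')/2$, where the right side is at most $2\exp(-|S|\eta\eps'/10)$. Part (b) is the relative VC theorem of~\cite{LLS01}; see also \cite[Theorem 2.11]{HS11}. It says that, for $0<a,\nu\le1/2$, a sample of size $O(\frac1{a^2\nu}(d\ln\frac1\nu+\ln\frac1{\delta'}))$ satisfies $|\hat\mu-\mu|\le a(\hat\mu+\mu+\nu)$ for all $f\in\F$ with probability at least $1-\delta'$. For $a=\eta/(2+\eta)$ and $\nu=2\eps'/\eta$ this inequality is exactly accuracy.

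\section{Sample complexity upper bound for the realizable setting}\label{realizable}

We use one algorithm throughout the paper. It has a step size $\eta$, a number of rounds $t$, and a procedure \textsc{Test} by which each player computes one bit per round. We always set
\[
\eps'=\frac{\eps}{240},\qquad
m=\Big\lceil\frac{C}{\eta\eps'}\Big(d\ln\frac1{\eps'}+\ln\frac{2t}\delta\Big)\Big\rceil,\qquad
n=\Big\lceil\frac{C}{\eta\eps'}\ln\frac{2k\cdot4^t}{\delta}\Big\rceil .
\]

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{}
\caption{\textsc{Reuse}}
\begin{algorithmic}
\STATE \textbf{Initialize:} for each $i\in[k]$, set $w_i^{(0)}:=1$ and draw a test set $T_i$ of size $n$ from $D_i$;
\FOR{$r=1$ \textbf{to} $t$}
\STATE $\tilde D^{(r-1)}\gets\sum_i w_i^{(r-1)}D_i\big/\Phi^{(r-1)}$, where $\Phi^{(r-1)}=\sum_i w_i^{(r-1)}$;
\STATE Draw a fresh training set $S^{(r)}$ of size $m$ from $\tilde D^{(r-1)}$, and let $f^{(r)}\gets\mathcal O_\F(S^{(r)})$;
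\STATE Each player $i$ reports a bit $b_i^{(r)}\gets\textsc{Test}(T_i;S^{(1)},\dots,S^{(r)})$;
\STATE \textbf{Update:} $w_i^{(r)}\gets\beta w_i^{(r-1)}$ if $b_i^{(r)}=1$, and $w_i^{(r)}\gets w_i^{(r-1)}$ otherwise;
\ENDFOR
\STATE \textbf{return} $g=\maj(f^{(1)},\dots,f^{(t)})$;
\end{algorithmic}
\end{algorithm}

\emph{Algorithm R} is \textsc{Reuse} with $\eta=1$, $t=\lceil13\log_2k\rceil$, and the test that reports $1$ exactly when $\err_{T_i}(f^{(r)})>24\eps'$. Thus a player's weight doubles whenever the classifier of the round does badly on its test set. Apart from constants, this is Algorithm R1 of~\cite{NZ18} with the drawing of the test sets moved out of the loop.

\begin{theorem}\label{thR}
Let $\eps,\delta\in(0,1)$. In the realizable setting, Algorithm R draws
\[
O\Big(\frac N\eps\Big)=O\Big(\frac1\eps\Big(d\ln\Big(\frac1\eps\Big)\ln (k)+k\ln\frac k\delta\Big)\Big)
\]
samples, and with probability at least $1-\delta$ its output satisfies $\err_{D_i}(g)\le\eps$ for all $i\in[k]$.
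\end{theorem}

The next lemma is the only place where we argue about probabilities. It holds for every deterministic procedure \textsc{Test}, every $t\ge1$ and every $\eta\in[4\eps',1]$.

\begin{lemma}\label{lem:reuse}
With probability at least $1-\delta$, both of the following hold in a run of \textsc{Reuse}.
\begin{enumerate}[label=(\alph*)]
\item Every $S^{(r)}$, as a sample from $\tilde D^{(r-1)}$, is accurate for all $f\in\F$.
\item Every $T_i$, as a sample from $D_i$, is accurate for $f^{(1)},\dots,f^{(t)}$ and $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given everything drawn before it, $S^{(r)}$ is an i.i.d.\ sample from $\tilde D^{(r-1)}$. By Lemma~\ref{lem:known}(b) and a union bound over the rounds, (a) fails with probability at most $\delta/2$.

For (b), imagine that an independent training set is prepared in advance for every round and each of the finitely many possible weight vectors, and that the algorithm reads only the ones it needs. This does not change the distribution of the run. Fix a player $i$, and condition on all these training sets and on all $T_j$ with $j\ne i$. The set $T_i$ is still an i.i.d.\ sample from $D_i$.

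For each $\sigma\in\{0,1\}^t$, consider the run in which player $i$ reports $\sigma_1,\dots,\sigma_t$ and all other players follow the algorithm. This run never reads $T_i$, so its $t$ classifiers and their majority are fixed. Together the $2^t$ runs give a fixed list of at most $(t+1)2^t\le4^t$ classifiers. By Lemma~\ref{lem:known}(a) and a union bound, $T_i$ is accurate for the whole list except with probability $\delta/(2k)$. Whatever $T_i$ is, the true run is one of these runs, namely the one in which $\sigma$ consists of the bits that player $i$ really reports. Summing over $i$, (b) fails with probability at most $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thR}]
Assume the event of Lemma~\ref{lem:reuse}, and recall that $\beta=2$. By realizability $\err_{S^{(r)}}(f^{(r)})=0$ almost surely, so $\err_{\tilde D^{(r-1)}}(f^{(r)})\le\eps'$ by (a). Then (b) gives
\[
\frac1{\Phi^{(r-1)}}\sum_i w_i^{(r-1)}\err_{T_i}(f^{(r)})\le2\,\err_{\tilde D^{(r-1)}}(f^{(r)})+\eps'\le3\eps'.
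\]
The players with $\err_{T_i}(f^{(r)})>24\eps'$ therefore hold at most $1/8$ of the weight, and $\Phi^{(r)}\le\frac98\Phi^{(r-1)}$. If player $i$ reports $1$ in $c_i$ rounds, then $2^{c_i}\le\Phi^{(t)}\le k(9/8)^t$, so $c_i\le\log_2k+0.17t\le t/4$.

A point of $T_i$ mislabeled by $g$ is mislabeled in at least $t/2$ rounds, and so in at least $t/4$ rounds where $i$ reported $0$. The errors on $T_i$ of all rounds where $i$ reported $0$ sum to at most $24\eps't$. Hence $\err_{T_i}(g)\le96\eps'$, and (b) gives $\err_{D_i}(g)\le193\eps'\le\eps$.

We count the samples for general $\eta$ and any $t$ with $\ln k\le t\le k/\eps'^3$, a range that covers all our algorithms. Here $\ln\frac{2t}{\delta}=O(\ln\frac1\eps+\ln\frac k\delta)$, so
\begin{equation}\label{eq:count}
tm+kn=O\Big(\frac{t}{\eta\eps}\Big(d\ln\frac1\eps+\ln\frac k\delta\Big)+\frac{k}{\eta\eps}\Big(t+\ln\frac k\delta\Big)\Big)
=O\Big(\frac{t}{\ln k}\cdot\frac{N}{\eta\eps}\Big).
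\end{equation}
For Algorithm R this is $O(N/\eps)$.
\end{proof}

It matters that Lemma~\ref{lem:reuse} treats one player at a time. The whole run contains $kt$ reported bits, and a union bound over all of them could make the test sets $k$ times larger. Once the data outside $T_i$ are fixed, the bits of the other players are functions of the $t$ bits of player $i$, and cost nothing.

\section{Sample complexity upper bounds for the non-realizable setting}\label{nonrealizable}

Two further instances of \textsc{Reuse}, defined below, handle arbitrary $\OPT$. Algorithm NR returns the majority vote. Algorithm NR-AVG returns instead the randomized classifier that predicts with a uniformly chosen $f^{(r)}$. The range of $\alpha$ in the two theorems contains the ranges in Theorems 3--6 of~\cite{NZ18}.

\begin{theorem}\label{thNR}
Let $\eps,\delta\in(0,1)$ and $\eps/2\le\alpha\le1$. Algorithm NR draws $O\big(\frac{N}{\alpha^4\eps}\big)$ samples, and with probability at least $1-\delta$ its output satisfies $\err_{D_i}(g)\le(2+\alpha)\OPT+\eps$ for all $i\in[k]$.
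\end{theorem}

\begin{theorem}\label{thAVG}
Let $\eps,\delta\in(0,1)$ and $\eps/2\le\alpha\le1$. Algorithm NR-AVG draws $O\big(\frac{N}{\alpha^2\eps^2}\big)$ samples, and with probability at least $1-\delta$ the expected error of its output satisfies $\frac1t\sum_r\err_{D_i}(f^{(r)})\le(1+\alpha)\OPT+\eps$ for all $i\in[k]$.
\end{theorem}

Both algorithms take $\eta=\alpha/30$. Then $\eps'\le\eta/4$, and
\begin{equation}\label{eq:beta}
\beta^{10}\le e^{\alpha/3}\le1+\alpha/2\le3/2 .
\end{equation}
A threshold test is too coarse for these guarantees, so in round $r$ player $i$ gives $f^{(r)}$ a score $s_i^{(r)}\in[0,1]$. With $u^{(r)}=\beta^2\err_{S^{(r)}}(f^{(r)})+3\eps'$, the numbers of rounds and the scores are
\begin{align*}
\text{NR:}\quad & t=\Big\lceil\frac{\ln k}{\eta^3}\Big\rceil, & s_i^{(r)}&=\min\Big\{1,\ \frac{\eta\,\err_{T_i}(f^{(r)})}{u^{(r)}}\Big\};\\
\text{NR-AVG:}\quad & t=\Big\lceil\frac{\ln k}{\eta\eps'}\Big\rceil, & s_i^{(r)}&=\err_{T_i}(f^{(r)}).
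\end{align*}
The player keeps the total $c_i^{(r)}=s_i^{(1)}+\dots+s_i^{(r)}$ to itself, starting from $c_i^{(0)}=0$. Its \textsc{Test} reports only whether the total has reached a new integer:
\[
b_i^{(r)}=\lfloor c_i^{(r)}\rfloor-\lfloor c_i^{(r-1)}\rfloor\in\{0,1\},\qquad\text{so that}\qquad w_i^{(r)}=\beta^{\lfloor c_i^{(r)}\rfloor}.
\]
This bit is a function of $T_i$ and $S^{(1)},\dots,S^{(r)}$, so Lemma~\ref{lem:reuse} applies as it stands. We assume its event for the rest of the section. The two proofs share the following two estimates.

\begin{lemma}\label{lem:average}
Let $u=\beta^3\OPT+5\eps'$. In every round $r$,
\[
\frac1{\Phi^{(r-1)}}\sum_iw_i^{(r-1)}\err_{T_i}(f^{(r)})\le u^{(r)}\le u .
\]
\end{lemma}

\begin{proof}
By the accuracy of the $T_i$, the left side is at most $\beta\,\err_{\tilde D^{(r-1)}}(f^{(r)})+\eps'$. By the accuracy of $S^{(r)}$, this is at most $u^{(r)}$. Every $f\in\F$ satisfies $\err_{S^{(r)}}(f^{(r)})\le\err_{S^{(r)}}(f)\le\beta\max_i\err_{D_i}(f)+\eps'$. Taking the infimum over $f$ gives $u^{(r)}\le\beta^2(\beta\,\OPT+\eps')+3\eps'\le u$.
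\end{proof}

\begin{lemma}\label{lem:total}
If $\sum_iw_i^{(r-1)}s_i^{(r)}\le\gamma\,\Phi^{(r-1)}$ in every round, then $c_i^{(t)}\le\beta^2\gamma t+\beta\ln(k)/\eta$ for all $i\in[k]$.
\end{lemma}

\begin{proof}
Let $\Psi^{(r)}=\sum_i\beta^{c_i^{(r)}}$, and note that $w_i^{(r)}\le\beta^{c_i^{(r)}}\le\beta w_i^{(r)}$. By convexity $\beta^s\le1+\eta s$ for $s\in[0,1]$, so
\[
\Psi^{(r)}-\Psi^{(r-1)}\le\eta\beta\sum_iw_i^{(r-1)}s_i^{(r)}\le\eta\beta\gamma\,\Psi^{(r-1)}.
\]
Hence $\beta^{c_i^{(t)}}\le\Psi^{(t)}\le ke^{\eta\beta\gamma t}$. Take logarithms and use $\ln\beta\ge\eta/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thNR}]
By Lemma~\ref{lem:average}, Lemma~\ref{lem:total} applies with $\gamma=\eta$, and gives $c_i^{(t)}\le(\beta^2\eta+\beta\eta^2)t\le\beta^3\eta t$. Call round $r$ \emph{good} for $i$ if $s_i^{(r)}<1$. At most $c_i^{(t)}$ rounds are not good. In a good round $\err_{T_i}(f^{(r)})\le s_i^{(r)}u/\eta$, so the errors on $T_i$ of the good rounds sum to at most $\beta^3ut$.

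A point of $T_i$ mislabeled by $g$ is mislabeled in at least $t/2-\beta^3\eta t\ge t/(2\beta^3)$ good rounds, where we used $\beta^3\ge1+3\eta\ge1+2\beta^6\eta$. Hence $\err_{T_i}(g)\le2\beta^6u$. By the accuracy of $T_i$ and~\eqref{eq:beta},
\[
\err_{D_i}(g)\le2\beta^7u+\eps'\le2\beta^{10}\OPT+16\eps'\le(2+\alpha)\OPT+\eps .
\]
Since $t/\ln k=O(1/\alpha^3)$, the number of samples is $O(N/(\alpha^4\eps))$ by~\eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thAVG}]
By Lemma~\ref{lem:average}, Lemma~\ref{lem:total} applies with $\gamma=u$, and gives $\frac1t\sum_r\err_{T_i}(f^{(r)})=c_i^{(t)}/t\le\beta^2u+\beta\eps'$. By the accuracy of $T_i$ and~\eqref{eq:beta},
\[
\frac1t\sum_r\err_{D_i}(f^{(r)})\le\beta^3u+\beta^2\eps'+\eps'\le\beta^6\OPT+10\eps'\le(1+\alpha)\OPT+\eps .
\]
Since $t/\ln k=O(1/(\alpha\eps))$, the number of samples is $O(N/(\alpha^2\eps^2))$ by~\eqref{eq:count}.
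\end{proof}

\section{Discussion}

Table~\ref{table} sets our bounds beside the six theorems of~\cite{NZ18}. Since $N=O(\min\{N_1,N_2\})$, the last entry of each row implies the other two for all values of the parameters. Those theorems are phrased in terms of particular algorithms, which we have not reanalyzed. We obtain their error, confidence and sample guarantees with \textsc{Reuse}, which calls the same oracle and returns the same kinds of classifier.

\begin{table}[H]
\caption{Numbers of samples, up to constant factors}\label{table}
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{lccc}
\toprule
 & \cite{NZ18}, Theorems 1, 3, 5 & \cite{NZ18}, Theorems 2, 4, 6 & \textsc{Reuse}\\
\midrule
Realizable & $\dfrac{N_1}{\eps}$ & $\dfrac{N_2}{\eps}$ & $\dfrac{N}{\eps}$\\
$(2+\alpha)\OPT+\eps$ & $\dfrac{N_1}{\alpha^4\eps}$ & $\dfrac{N_2+k\ln(k/\delta)\ln(1/\alpha)}{\alpha^4\eps}$ & $\dfrac{N}{\alpha^4\eps}$\\
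$(1+\alpha)\OPT+\eps$, randomized & $\dfrac{N_1}{\alpha^3\eps^2}$ & $\dfrac{N_2+k\ln(k/\delta)\ln(1/\eps)}{\alpha^3\eps^2}$ & $\dfrac{N}{\alpha^2\eps^2}$\\
\bottomrule
\end{tabular}
\end{table}

The bounds involving $N_1$ already had elementary proofs, and our deterministic steps follow them. The simplification is that these same steps now prove the bounds involving $N_2$, and with them the $O(\ln k)$ overhead. The count of bit strings in Lemma~\ref{lem:reuse} replaces the second family of algorithms, the analysis of both kinds of wrong test, the conditional expectations of the potential with their tail bounds, and the martingale inequalities. In the last row we claim no new rate: the bound of~\cite{AHZ23} already has $\alpha^{-2}$ in place of $\alpha^{-3}$, and its $k\ln(k/\delta)$ term is free of $\alpha$.

Finally, the proof of Theorem~\ref{thR} uses the oracle only to ensure $\err_{\tilde D^{(r-1)}}(f^{(r)})\le\eps'$, and Lemma~\ref{lem:reuse}(b) does not require $f^{(r)}\in\F$. We may therefore substitute the learner of Hanneke~\cite{Hanneke16}, which reaches error $\eps'$ with confidence $1-\delta'$ from $O((d+\ln\frac1{\delta'})/\eps')$ realizable samples. The total becomes $O\big(\frac1\eps(d\ln k+k\ln\frac k\delta)\big)$. This implies the bound $O\big(\frac{d+k}\eps\ln\frac k\delta\big)$, which~\cite{CZZ18} obtain with the same learner, and for $d=\Theta(k)$ it meets the lower bound $\Omega\big(\frac k\eps\ln\frac k\delta\big)$ of~\cite{BHPQ17}.

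\begin{thebibliography}{99}

\bibitem{AHZ23}
P.~Awasthi, N.~Haghtalab, and E.~Zhao.
Open problem: The sample complexity of multi-distribution learning for VC classes.
In \emph{COLT}, 2023. arXiv:2307.12135.

\bibitem{BBFM12}
M.-F.~Balcan, A.~Blum, S.~Fine, and Y.~Mansour.
Distributed learning, communication complexity and privacy.
In \emph{COLT}, 2012.

\bibitem{Baxter00}
J.~Baxter.
A model of inductive bias learning.
\emph{Journal of Artificial Intelligence Research}, 12:149--198, 2000.

\bibitem{BHPQ17}
A.~Blum, N.~Haghtalab, A.~D. Procaccia, and M.~Qiao.
Collaborative PAC learning.
In \emph{NIPS}, 2017.

\bibitem{BH15}
A.~Blum and M.~Hardt.
The Ladder: A reliable leaderboard for machine learning competitions.
In \emph{ICML}, 2015.

\bibitem{CZZ18}
J.~Chen, Q.~Zhang, and Y.~Zhou.
Tight bounds for collaborative PAC learning via multiplicative weights.
In \emph{NeurIPS}, 2018. arXiv:1805.09217.

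\bibitem{DFHPRR15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse.
In \emph{NIPS}, 2015. arXiv:1506.02629.

\bibitem{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{HJZ22}
N.~Haghtalab, M.~I. Jordan, and E.~Zhao.
On-demand sampling: Learning optimally from multiple distributions.
In \emph{NeurIPS}, 2022. arXiv:2210.12529.

\bibitem{Hanneke16}
S.~Hanneke.
The optimal sample complexity of PAC learning.
\emph{Journal of Machine Learning Research}, 17(38):1--15, 2016.

\bibitem{HS11}
S.~Har-Peled and M.~Sharir.
Relative $(p,\varepsilon)$-approximations in geometry.
\emph{Discrete \& Computational Geometry}, 45(3):462--496, 2011. arXiv:0909.0717.

\bibitem{LLS01}
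Y.~Li, P.~M. Long, and A.~Srinivasan.
Improved bounds on the sample complexity of learning.
\emph{Journal of Computer and System Sciences}, 62(3):516--527, 2001.

\bibitem{MMR08}
Y.~Mansour, M.~Mohri, and A.~Rostamizadeh.
Domain adaptation with multiple sources.
In \emph{NIPS}, 2008.

\bibitem{NZ18}
H.~L. Nguyen and L.~Zakynthinou.
Improved algorithms for collaborative PAC learning.
In \emph{NeurIPS}, 2018. arXiv:1805.08356.

\bibitem{Peng24}
B.~Peng.
The sample complexity of multi-distribution learning.
In \emph{COLT}, 2024. arXiv:2312.04027.

\bibitem{Valiant84}
L.~G. Valiant.
A theory of the learnable.
\emph{Communications of the ACM}, 27(11):1134--1142, 1984.

\bibitem{ZZCDL24}
Z.~Zhang, W.~Zhan, Y.~Chen, S.~S. Du, and J.~D. Lee.
Optimal multi-distribution learning.
In \emph{COLT}, 2024. arXiv:2312.05134.

\end{thebibliography}

\end{document}
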